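# Conditional Density Estimation from Noisy High-Dimensional Covariates without a Manifold Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for estimating a conditional density $f(z|x)$ in high dimensions usually require smoothness in $x$, together with a low-dimensional support or a few relevant covariates. We show that Gaussian measurement noise can replace these requirements. The signal behind the $d$ covariates may have any distribution in a ball of fixed radius, measured in units of the noise, and the response may depend on it discontinuously. With $N$ observations, $n$ of them labeled, the minimax risk in high dimensions is of order
$$\sqrt{d/N}+\operatorname{median}\{n^{-1/2},\,N^{-1/4},\,n^{-1/3}\},$$
truncated at one. An iterated spectral series estimator attains this rate in polynomial time unless $d^2<N<n^{4/3}$. In that window we give evidence that no efficient method improves its exponent. As a by-product, we obtain a rate-optimal polynomial-time density estimator for high-dimensional Gaussian mixtures with an arbitrary bounded mixing distribution.

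## 1 Introduction

The covariates in many prediction problems are measurements. The spectrum of a faint galaxy, for example, consists of thousands of fluxes, each recorded with an error of known size. Such data seldom determine the redshift $Z$, which is one reason to report the whole conditional density $f(z|x)$ rather than its mean.

Two kinds of structure are known to make this feasible in high dimensions. Hall, Racine and Li (2004) and Efromovich (2010) assume that few covariates are relevant. Izbicki and Lee (2016) assume that the covariates lie on a manifold of small dimension, and expand $f$ in estimated eigenfunctions of a kernel operator. Their rate is minimax with unlimited unlabeled data and much slower without. Later work has obtained sharp rates for estimated eigenbases in regression (Green, Balakrishnan and Tibshirani, 2021), and has treated more general supports and responses (Hamm and Steinwart, 2021; Tang and Yang, 2025). All of these results need smoothness in $x$ and some form of low dimension.

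Measurement noise usually enters as an obstacle. Ding and Wu (2020) and Landa and Cheng (2022) study how much of it a kernel matrix tolerates. Huang and Zhou (2020) remove it by deconvolution. For prediction, however, the target is the density given the *noisy* covariates. Delaigle, Hall and Müller (2007) observed that noise regularizes such targets, in a low-dimensional setting with clean training covariates.

The closest earlier work concerns the marginal law of noisy covariates, which is a Gaussian mixture. For a bounded mixing distribution, the squared Hellinger rate $(\log N)^{d+1}/N$ of Saha and Guntuboyina (2020) is uninformative when $d$ is large. The sampling argument of Li and Barron (1999) gives upper bounds of order $\sqrt{d/N}$, up to logarithms and under boundedness conditions, through a nonconvex search. Jia, Polyanskiy and Wu (2023) characterize the minimax rate implicitly by a local entropy. Doss et al. (2023) find it for a fixed number of atoms. On the algorithmic side, Gatmiry, Kelner and Lee (2024) use quasi-polynomial time. Diakonikolas and Kane (2024), building on Liu and Li (2022), use polynomial time and polynomially many observations, without seeking the optimal exponent.

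We address three questions. (i) How well can $f(z|x)$ be estimated from noisy covariates with no assumption of low dimension or of smoothness in $x$? (ii) How much unlabeled data does it take to learn the basis? (iii) Can the best rate be reached by eigendecompositions?

We determine the minimax rate for every amount of unlabeled data, with no logarithmic gap. It is $\sqrt{d/n}$ without unlabeled data and $n^{-1/2}$ when the covariate distribution is known. Between these extremes it can pass through two further regimes. To our knowledge the rate is new, as is its attainment by an efficient estimator.

Three facts lie behind the result. (i) Noise makes $f$ smooth in a spectral basis adapted to the data. (ii) An adequate basis can be grown with one tensor product at a time. We take this recursion from Liu and Li (2022) and Diakonikolas and Kane (2024). (iii) Each truncation in the recursion costs only the *largest* discarded eigenvalue, not the sum of the discarded eigenvalues. This gives the sharp exponents without any rank or eigengap condition.

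Section 2 constructs the estimator and Section 3 states the results. Section 4 describes the hardest examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 Methodology

We observe $n\ge2$ independent pairs $(Z,X)\in[0,1]\times\mathbb R^d$ and $N-n\ge0$ further independent copies of $X$, where
$$X=U+W,\qquad W\sim\gamma:=\mathcal N(0,I_d)\text{ is independent of }(U,Z).$$
Any known nonsingular noise covariance reduces to this case by whitening. The signal $U$ is never observed and satisfies $|U|\le R$.

Let $P$ be the law of $X$, and let $g_u$ be the density of $Z$ given $U=u$. Let $\phi_1=1,\phi_2,\dots$ be the Fourier basis of $L^2[0,1]$. We write $|\cdot|$ for Euclidean, Frobenius and $L^2[0,1]$ norms, and $\|\cdot\|$ for the operator norm. Inner products of complex vectors are taken without conjugation.

**Noise as a source of smoothness.** With $e_u(x)=\exp(\langle u,x\rangle-|u|^2/2)$, Bayes' rule gives
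$$f(z|x)=\frac{h(z,x)}{\ell(x)},\qquad h(z,x)=\mathbb E[g_U(z)e_U(x)],\qquad \ell(x)=\mathbb E\,e_U(x)=\frac{dP}{d\gamma}(x).\tag{1}$$
Thus $f(z|\cdot)$ is the image of $u\mapsto g_u(z)$ under conditional expectation given $X$. The singular functions of this map in $L^2(P)$ are the eigenfunctions of the kernel
$$K(x,x')=\frac{\mathbb E[e_U(x)e_U(x')]}{\ell(x)\ell(x')},$$
a relative of the renormalized Gaussian kernel of Izbicki and Lee (2016). Its trace is bounded in terms of $R$ alone, so $J$ eigenfunctions leave a squared bias $O(1/J)$ in every dimension. The difficulty is that $K$ depends on the unknown law of $U$.

We therefore work with the moment tensors
$$T_k=\mathbb E[g_U\otimes U^{\otimes k}]\in L^2[0,1]\otimes(\mathbb R^d)^{\otimes k},\qquad k\ge0.$$
For any sequence $T'$ of such tensors, put $G_{T'}(z,y)=\sum_k\langle T'_k(z),y^{\otimes k}\rangle/k!$ for $y\in\mathbb C^d$. With $W'\sim\gamma$ and $\mathrm i=\sqrt{-1}$,
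$$h(z,x)=\mathbb E\,G_T(z,x+\mathrm iW').\tag{2}$$

**Learning the basis.** Replace each observed $X$ by $Y=X+\mathrm iW'$, with a fresh $W'\sim\gamma$. The vector $W+\mathrm iW'$ is circularly symmetric, so every polynomial $\pi$ satisfies
$$\mathbb E[\pi(Y)\mid U,Z]=\pi(U).\tag{3}$$
This is the complex-variable correction of Novick and Stefanski (2002).

Reserve $n'=\lceil n/2\rceil$ labeled pairs. From the other covariates form disjoint batches of sizes $N_k=\lfloor N/(2k(k+1))\rfloor$. For $k=1,\dots,\bar k$, define
$$\widetilde\psi_1(y)=y,\qquad \widetilde\psi_k=\psi_{k-1}\otimes\psi_1\quad(k\ge2),\qquad \widehat\Sigma_k=\frac1{N_k}\sum_{\text{batch }k}\operatorname{Re}\big[\widetilde\psi_k(Y)\widetilde\psi_k(Y)^\top\big],\tag{4}$$
and set $\psi_k=O_k\widetilde\psi_k$. The rows of $O_k$ are the leading $\lfloor J_k\rfloor$ orthonormal eigenvectors of $\widehat\Sigma_k$, in decreasing order of eigenvalue, or all of them if there are fewer. The cutoffs $J_k$ and $\bar k$ are given in Section 2.1.

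Unwinding the recursion gives $\psi_{k,j}(y)=\langle v_{k,j},y^{\otimes k}\rangle$ for orthonormal tensors $v_{k,1},v_{k,2},\dots$. At level zero we use only $\psi_{0,1}=v_{0,1}=1$.

**Estimating the coefficients.** The coefficients are averages over the reserved pairs:
$$\widehat b_{ijk}=\frac1{n'}\sum\phi_i(Z)\operatorname{Re}\psi_{k,j}(Y),\qquad \widehat T_k=\sum_{i,j:\ j\,i^{2\beta}\le J_k}\widehat b_{ijk}\ \phi_i\otimes v_{k,j}.\tag{5}$$
Here $\beta$ is the smoothness in $z$, and $\widehat T_k=0$ for $k>\bar k$. Higher frequencies in $z$ receive fewer basis functions in $x$. For this reason the rate will not depend on $\beta$.

### 2.1 Loss Function and Choice of Cutoffs

We use the loss
$$L(\widehat f,f)=\iint\big(\widehat f(z|x)-f(z|x)\big)^2\,dz\,dP(x).$$
The cutoffs are
$$J_k=\frac{(16R^2)^k}{k!\,\epsilon},\qquad \bar k=\max\{k:J_k\ge1\},\qquad \epsilon=\max\{n^{-1/2},N^{-1/4}\}.\tag{6}$$
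Since $J_k$ is unimodal in $k$ and $J_0\ge1$, we have $J_k\ge1$ for all $k\le\bar k$.

### 2.2 Normalization

Draw fresh $W'_1,\dots,W'_N\sim\gamma$ and, following (2), put
$$\widehat h(z,x)=\frac1N\sum_{s=1}^N\operatorname{Re}G_{\widehat T}(z,x+\mathrm iW'_s),\qquad \widehat\ell(x)=\int\widehat h(z,x)\,dz.$$
Let $\widehat f(\cdot|x)=\widehat h(\cdot,x)/\widehat\ell(x)$, scaled down if necessary to have norm at most $B$, the constant in Assumption 2 below. If $\widehat\ell(x)\le0$, let $\widehat f(\cdot|x)=1$. A further $L^2$ projection onto the convex set of densities cannot increase the loss.

> **Algorithm 1: Iterated spectral series.**
> 1. If $d>N$ or $N<e^{C_0R^2}$, return $\widehat f=1$. Here $C_0$ is a large absolute constant.
> 2. For $k=1,\dots,\bar k$, diagonalize (4) and form $\psi_k$.
> 3. Compute the coefficients (5) and return the normalized estimate.

### 2.3 Scalability

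The tensors $v_{k,j}$ are never stored, because $G_{\widehat T}$ is evaluated through the recursion for $\psi_k$. Appendix A.2 shows that there are $O(\log N)$ eigendecompositions, each of order at most $\max\{d,N^{2/3}\}$. Fitting and evaluation therefore take time polynomial in $N$ and $d$, with an exponent independent of $R$. As usual, we count arithmetic operations and treat eigendecompositions as exact.

## 3 Theory

Let $\mathcal P$ be the set of laws of $(U,Z)$ that satisfy the following, for given $R\ge1$, $\beta>1/2$ and $B>1$.

**Assumption 1** (Bounded signal). $|U|\le R$.

**Assumption 2** (Smoothness in the $z$ direction). $\sum_i i^{2\beta}\langle g_u,\phi_i\rangle^2\le B^2$ for every $u$.

The map $u\mapsto g_u$ need only be measurable, and $U$ may fill all $d$ dimensions. Positive constants $c,C$ depend only on $\beta$ and $B$ unless stated otherwise.

**Theorem 1.** *Let*
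$$J_*=\operatorname{median}\{n^{1/3},N^{1/4},n^{1/2}\},\qquad \mathcal R=\min\big\{1,\ \sqrt{d/N}+1/J_*\big\}.$$
*If $d\ge J_*$, then*
$$c\,\mathcal R\ \le\ \inf_{\widehat f}\sup_{\mathcal P}\mathbb E\,L(\widehat f,f)\ \le\ e^{CR^2}\mathcal R.$$
*The upper bound holds for every $d$.*

**Theorem 2.** *For every $d$, Algorithm 1 satisfies*
$$\sup_{\mathcal P}\mathbb E\,L(\widehat f,f)\le e^{CR^2}\Big(\sqrt{d/N}+N^{-1/4}+n^{-1/2}\Big).$$
*For fixed $R$ and $d\ge J_*$, it is therefore minimax optimal whenever $N\le d^2$ or $N\ge n^{4/3}$. In particular, it is optimal for every $N$ if $d\ge n^{2/3}$.*

Without unlabeled data, the minimax rate is $\sqrt{d/n}$ for $n^{1/3}\le d\le n$. The required sample size is thus linear in the dimension. When $d\ge\sqrt n$, a total sample of order $n\max\{n,d\}$ is necessary and sufficient to match the rate $n^{-1/2}$ for known $P$. When $n^{1/2}\le d\le n^{2/3}$, all four regimes appear:

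| Total sample size | Minimax rate |
|---|---|
| $n\le N\le dn^{2/3}$ | $\sqrt{d/N}$ |
| $dn^{2/3}\le N\le n^{4/3}$ | $n^{-1/3}$ |
| $n^{4/3}\le N\le n^2$ | $N^{-1/4}$ |
| $N\ge n^2$ | $n^{-1/2}$ |

Unlabeled data help, then stop helping, and then help again.

Polynomial rates persist when $R^2$ is a small multiple of $\log n$. Some such restriction is necessary: if $d$ and $R^2$ both exceed $C\log n$, the minimax risk is at least $c$ for every $N$ (Appendix A.4).

Taking $Z$ independent of $U$ gives a result on mixtures.

**Corollary 1.** *Fix $R$ and let $d\le N\le d^2$. Consider the mixtures $Q*\mathcal N(0,I_d)$ with $Q$ arbitrary on the ball of radius $R$. Their minimax squared Hellinger risk from $N$ observations is of order $\sqrt{d/N}$, and it is attained in polynomial time.*

In the window $d^2<N<n^{4/3}$, our proof of Theorem 1 uses an exhaustive search. The next result suggests that this is unavoidable. Following Brennan et al. (2021), say that a statistic has *samplewise degree* $q$ if it is a sum of functions of at most $q$ observations each. All polynomials of degree $q$ qualify.

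**Theorem 3.** *Fix $R$ and $\delta\in(0,1/2)$. Let $D\to\infty$, $n=N=D^4$ and $2D\le d\le N$. The testing problem $H_0$ versus $H_1$ of Appendix A.5 has the following properties.*

*(a) Uniformly over statistics $\Lambda\in L^2(H_0)$ of samplewise degree at most $D^\delta$,*
$$|\mathbb E_1\Lambda-\mathbb E_0\Lambda|\le o(1)\sqrt{\operatorname{Var}_0\Lambda}.$$

*(b) Suppose an estimator has risk $O(N^{-1/4-\delta})$ uniformly over $\mathcal P$, and its Fourier coefficients in $z$ are computable in polynomial time. Then there is a polynomial-time test whose two error probabilities tend to zero.*

Both parts are unconditional. Concluding that no such estimator exists requires the low-degree heuristic for this testing problem. That conclusion is a conjecture.

## 4 Examples

The lower bound comes from three scenarios. In each,
$$g_u=1+c_0\,s(u)\phi_2,\qquad s(u)\in\{-1,1\},\tag{7}$$
where $c_0\in(0,1/2]$ is small enough for Assumption 2. The signal lies on spheres of radius $r$ in subspaces of dimension $D$.

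**(a) Unknown direction.** $U$ is uniform on the sphere of a fixed $\mathbb R^D$, and $s(u)=\operatorname{sign}\langle\theta,u\rangle$ for an unknown unit vector $\theta$. Here $P$ is known. This scenario gives $n^{-1/2}$.

**(b) Unknown subspace.** $U$ is uniform on the union of the spheres of two orthogonal subspaces $E_+$ and $E_-$, with $s=\pm1$ on $E_\pm$. The subspace $E_-$ is fixed and $E_+\subset E_-^\perp$ is unknown. This gives $\sqrt{d/N}$.

**(c) Unknown splitting.** The model is as in (b), but now the sum $E_+\oplus E_-=\mathbb R^{2D}$ is fixed and the splitting is unknown. The first three moments of $X$ do not depend on the splitting. An unlabeled point then carries information $O(D^{-2})$ and a labeled point $O(D^{-1})$, while there are $D^2$ parameters. This gives $\min\{n^{-1/3},N^{-1/4}\}$ and explains the plateau.

## 5 Conclusions

Measurement noise can do the work usually assigned to the manifold and smoothness assumptions. It places the conditional density close to a short spectral series, and a recursion of eigendecompositions finds such a series at the optimal rate in sufficiently high dimension.

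The noise must be Gaussian with known covariance, and the cutoffs use $R$ and $\beta$. The rates are sharp for fixed $R$. We have not optimized the factor $e^{CR^2}$ or tested the method numerically. The minimax rate for $d<J_*$ remains open.

## Appendix

### A.1 Four lemmas

We use Gaussian hypercontractivity in two forms (Janson, 1997, Ch. 5). A polynomial of degree at most $k$ satisfies $\|\pi\|_q\le(q-1)^{k/2}\|\pi\|_2$ for $q\ge2$. A function with Hermite components $\pi_k$ satisfies $\|\pi\|_4^2\le\sum_k3^k\|\pi_k\|_2^2$.

**Lemma 1.** *For Hilbert-valued random vectors $a$ and $b$,*
$$|\mathbb E\,a\otimes b|^2\le\|\mathbb E\,aa^\top\|\ \mathbb E|b|^2.$$

*Proof.* For each coordinate $b_i$ and unit vector $v$, Cauchy–Schwarz gives $\langle v,\mathbb E\,ab_i\rangle^2\le\|\mathbb Eaa^\top\|\,\mathbb Eb_i^2$. Maximize over $v$ and sum over $i$. ∎

**Lemma 2.** *If $|u|\le R$, $Y=u+W+\mathrm iW'$ and $v\in(\mathbb R^d)^{\otimes k}$, then*
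$$\mathbb E|\langle v,Y^{\otimes k}\rangle|^2\le k!\,4^ke^{R^2/2}|v|^2.$$

*Proof.* Symmetrizing $v$ preserves the polynomial and does not increase $|v|$. Let $\zeta=W+\mathrm iW'$. Homogeneous polynomials of different degrees in $\zeta$ are orthogonal, and $\mathbb E|\langle v',\zeta^{\otimes j}\rangle|^2=2^jj!\,|v'|^2$ for symmetric $v'$. The binomial expansion therefore bounds the left side by
$$|v|^2\sum_j\binom kj^22^jj!\,R^{2(k-j)}=|v|^2\,k!\,2^k\sum_j\binom kj\frac{(R^2/2)^{k-j}}{(k-j)!}.$$
Finally use $\binom kj\le2^k$. ∎

For a sequence of tensors, define $\|T'\|_*^2=\sum_k8^k|T'_k|^2/k!$.

**Lemma 3.** *Let $h',f'$ be built as in Section 2.2 from a fixed $T'$ with $\|T'\|_*<\infty$. Then*
$$\mathbb EL(f',f)\le16B^2\,\mathbb E\!\int\frac{|h'(\cdot,x)-h(\cdot,x)|^2}{\ell(x)}\,d\gamma(x)\le e^{CR^2}\big(\|T'-T\|_*^2+1/N\big).$$
*The same holds if the average over the $W'_s$ is replaced by its expectation.*

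*Proof.* Fix $x$. We have $|f(\cdot|x)|\le B$ and $|\ell'-\ell|\le|h'-h|$, where $\ell'=\int h'dz$. If $|h'-h|\ge\ell/2$, then $|f'-f|\le2B\le4B|h'-h|/\ell$. Otherwise $\ell'\ge\ell/2$, and
$$|f'-f|\le|h'/\ell'-f|\le\frac{|h'-h|+B|\ell'-\ell|}{\ell'}\le\frac{4B|h'-h|}{\ell}.$$
Squaring and integrating against $dP=\ell\,d\gamma$ gives the first inequality.

Let $\mu=\mathbb EU$. Jensen's inequality gives
$$\ell(x)\ge\exp(\langle\mu,x\rangle-R^2/2),\tag{8}$$
so the measure $\ell^{-1}d\gamma$ is at most $e^{R^2}\mathcal N(-\mu,I)$. Let $h^\circ$ be built from the true $T$ with the same $W'_s$. By convexity, Minkowski's inequality and Lemma 2 with $u=-\mu$,
$$\mathbb E\int\frac{|h'-h^\circ|^2}{\ell}\,d\gamma\le e^{3R^2/2}\Big(\sum_k\frac{2^k|T'_k-T_k|}{\sqrt{k!}}\Big)^2\le2e^{3R^2/2}\|T'-T\|_*^2.$$
Next, $|G_T(\cdot,x+\mathrm iw)|\le B\,\mathbb Ee^{\langle U,x\rangle}\le Be^{R^2/2}\ell(x)$. With (2), this gives $\mathbb E\int|h^\circ-h|^2\ell^{-1}d\gamma\le B^2e^{R^2}/N$, and the second inequality follows. Jensen's inequality gives the last claim. ∎

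We also use the following theorem of Tikhomirov (2018). Let $\xi_1,\dots,\xi_M$ be independent copies of a centered vector $\xi\in\mathbb R^D$ with identity covariance, where $M\ge2D$. Suppose $\sup_{|v|=1}\mathbb E|\langle v,\xi\rangle|^q\le A$ for some $q>4$. Then, with probability at least $1-1/D$,
$$\Big\|\frac1M\sum_j\xi_j\xi_j^\top-I\Big\|\le C_{q,A}\Big[\frac{\max_j|\xi_j|^2}M+\Big(\frac DM\Big)^{1-2/q}\log^4\frac MD+\sqrt{\frac DM}\Big].$$

**Lemma 4.** *Let $a_1,\dots,a_M$ be independent copies of a real vector $a$ of dimension at most $D\le M^{2/3}$. Suppose $\|\langle v,a\rangle\|_{20}\le\sigma|v|$ for all $v$. Then, with probability at least $1-C/D$,*
$$\Big\|\frac1M\sum_ja_ja_j^\top-\mathbb Eaa^\top\Big\|\le C\sigma^2\sqrt{D/M}.$$

*Proof.* We may assume $\sigma=1$ and $D\ge4$. Pad $a$ with zeros and multiply it by a random sign, so that it is centered and $D$-dimensional. Take an independent $\Gamma\sim\mathcal N(0,I-\mathbb Eaa^\top)$.

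Both $\xi=a+\Gamma$ and $\xi=a-\Gamma$ satisfy Tikhomirov's hypotheses with $q=20$ and an absolute $A$. Since $\mathbb E|\xi|^{20}\le CD^{10}$, with probability at least $1-C/D$ we have
$$\max_j|\xi_j|^2\le D(MD)^{1/10}\le\sqrt{MD}.$$
Both sample covariances are then within $C\sqrt{D/M}$ of $I$. Their average is $M^{-1}\sum_j(a_ja_j^\top+\Gamma_j\Gamma_j^\top)$. The Gaussian part is within $C\sqrt{D/M}$ of its mean with probability at least $1-2e^{-D}$ (Vershynin, 2018, Sec. 4.7). ∎

### A.2 Proof of Theorem 2

The loss never exceeds $4B^2$, so we may assume $d\le N$ and $N\ge e^{C_0R^2}$. By Lemma 3, it suffices to show that
$$\mathbb E\|\widehat T-T\|_*^2\le e^{CR^2}\big(\epsilon+\sqrt{d/N}\big).\tag{9}$$

**Step 1: sizes.** By (6), $2^kJ_k\le e^{32R^2}N^{1/4}$, so $\bar k\le C\log N$. For $2\le k\le\bar k$, the dimension of $\widetilde\psi_k$ is at most $D_k=\lceil J_{k-1}J_1\rceil$, and
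$$\frac1\epsilon\le D_k\le\frac{2(16R^2)^k}{(k-1)!\,\epsilon^2}\le2e^{32R^2}\sqrt N.$$
If $C_0$ is large enough, then $N_k\ge N/(8k^2)$ and $D_k\le N_k^{2/3}$.

**Step 2: the matrices.** Condition on the earlier batches. By (3), $\widehat\Sigma_k$ has mean
$$\Sigma_k=\mathbb E[\widetilde\psi_k(U)\widetilde\psi_k(U)^\top],$$
which is positive semidefinite with trace at most $R^{2k}$. Put
$$\delta_k=\min\{2\|\widehat\Sigma_k-\Sigma_k\|,\ R^{2k}\},\qquad \eta_k=\frac{R^{2k}}{J_k}+\delta_k=\frac{k!\,\epsilon}{16^k}+\delta_k.$$

For $k=1$, we have $\operatorname{Re}YY^\top=XX^\top-W'W'^\top$. The sub-Gaussian covariance bound (Vershynin, 2018, Sec. 4.7) gives $\mathbb E\delta_1\le CR^2\sqrt{d/N}$.

For $k\ge2$, write $\widetilde\psi_k(Y)=a+\mathrm ib$, so that the summand in (4) is $aa^\top-bb^\top$. For a real unit vector $v$, we have $\langle v,\widetilde\psi_k(y)\rangle=\langle v',y^{\otimes k}\rangle$ with $|v'|=1$. Apply Lemma 2 and hypercontractivity conditionally on $U$. This shows that $a$ and $b$ satisfy Lemma 4 with $\sigma^2=76^kk!\,e^{R^2/2}$. Hence
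$$\mathbb E\delta_k\le C\,76^kk!\,e^{R^2/2}\sqrt{D_k/N_k}+CR^{2k}\epsilon.$$
By Step 1 and $\epsilon^2\sqrt N\ge1$, we have $\sqrt{D_k/N_k}\le\epsilon\,(CR)^k/\sqrt{k!}$. Since $\sum_kt^k/\sqrt{k!}\le\sqrt2\,e^{t^2}$, we obtain
$$\sum_{k=1}^{\bar k}\frac{8^k}{k!}\,\mathbb E\eta_k\le e^{CR^2}\big(\epsilon+\sqrt{d/N}\big).\tag{10}$$

**Step 3: one truncation.** From now on, condition on the basis. Let $P_{k,i}$ project onto the span of the $v_{k,j}$ with $j\le J_ki^{-2\beta}$, and let $P_k=P_{k,1}$. Put $\widetilde P_1=I$ and $\widetilde P_k=P_{k-1}\otimes P_1$ for $k\ge2$. The vector $\widetilde\psi_k(u)$ lists the coordinates of $\widetilde P_ku^{\otimes k}$ in an orthonormal basis.

Let $v$ be a unit vector orthogonal to the leading $\lfloor t\rfloor$ eigenvectors of $\widehat\Sigma_k$. Weyl's inequality gives
$$v^\top\Sigma_kv\le\lambda_{\lfloor t\rfloor+1}(\Sigma_k)+2\|\widehat\Sigma_k-\Sigma_k\|.$$
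The eigenvalue is at most $R^{2k}/t$, and always $v^\top\Sigma_kv\le R^{2k}$. Taking $t=J_ki^{-2\beta}$ yields
$$\|\mathbb E\,aa^\top\|\le i^{2\beta}\eta_k\qquad\text{for }a=(\widetilde P_k-P_{k,i})U^{\otimes k}.\tag{11}$$

**Step 4: bias.** For $1\le k\le\bar k$, telescoping gives a sum of mutually orthogonal projections:
$$I-P_k=\sum_{j=1}^kP_1^{\otimes(j-1)}\otimes(I-P_1)\otimes I^{\otimes(k-j)}+\sum_{j=2}^k(\widetilde P_j-P_j)\otimes P_1^{\otimes(k-j)}.\tag{12}$$
The first sum equals $I-P_1^{\otimes k}$. Apply each projection to $T_k$ and use Lemma 1. Take $a$ from (11) with $i=1$, and let $b$ collect $g_U$ and the remaining factors. This gives
$$|(I-P_k)T_k|^2\le B^2\Big(k\,\eta_1R^{2(k-1)}+\sum_{j=2}^k\eta_jR^{2(k-j)}\Big).$$
Because $k!\ge j!\,(k-j)!$,
$$\sum_{k=1}^{\bar k}\frac{8^k}{k!}|(I-P_k)T_k|^2\le B^2e^{8R^2}\sum_{j=1}^{\bar k}\frac{8^j}{j!}\eta_j.\tag{13}$$

Next let $T_{ik}=\mathbb E[\langle g_U,\phi_i\rangle U^{\otimes k}]$. By Lemma 1, (11) and Assumption 2, the coefficients omitted in (5) contribute
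$$\sum_i|(P_k-P_{k,i})T_{ik}|^2\le\eta_k\sum_ii^{2\beta}\,\mathbb E\langle g_U,\phi_i\rangle^2\le B^2\eta_k.\tag{14}$$
At level zero the omitted frequencies have $i^{2\beta}>1/\epsilon$, so they contribute at most $B^2\epsilon$. For $k>\bar k$ we have $|T_k|^2\le B^2R^{2k}\le B^2k!\,\epsilon/16^k$. These levels add at most $B^2\epsilon$ to the squared weighted norm.

**Step 5: variance.** By (3), $\widehat b_{ijk}$ is unbiased for $\langle T_{ik},v_{k,j}\rangle$. By Lemma 2, its variance is at most $2\,k!\,4^ke^{R^2/2}/n'$. Level $k$ has at most $J_k\sum_ii^{-2\beta}\le CJ_k$ coefficients. The total weighted variance is therefore at most
$$\frac{Ce^{R^2/2}}n\sum_k32^kJ_k\le\frac{e^{CR^2}}{n\epsilon}\le e^{CR^2}\epsilon.$$
Together with Step 4 and (10), this proves (9). ∎

### A.3 Upper bound in Theorem 1

In view of Theorem 2, it remains to attain the risk $e^{CR^2}(\sqrt{d/N}+n^{-1/3})$. Again assume $d\le N$ and $N\ge e^{C_0R^2}$. Run only level one of (4), now with $\epsilon=n^{-1/3}$. Let $V$ be the range of $P_1$, so that $\dim V\le16R^2/\epsilon$.

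Let $\mathcal T$ be the set of moment sequences of laws in $\mathcal P$ with $U\in V$. It contains $T^V=(P_1^{\otimes k}T_k)_k$, the sequence of $(P_1U,Z)$. The first sum in (12), treated as in Step 4, gives
$$\mathbb E\|T^V-T\|_*^2\le8B^2e^{8R^2}\,\mathbb E\eta_1\le e^{CR^2}\big(\epsilon+\sqrt{d/N}\big).\tag{15}$$

The set $\mathcal T$ lies in the closed convex hull of the sequences $\tau(g,u)=(g\otimes u^{\otimes k})_k$, where $g$ is in the ellipsoid of Assumption 2, $u\in V$ and $|u|\le R$. These satisfy
$$\|\tau(g,u)-\tau(g',u')\|_*^2\le e^{CR^2}\big(|g-g'|^2+|u-u'|^2\big).$$
The ellipsoid has Gaussian width at most $B(\sum_ii^{-2\beta})^{1/2}$, and the ball has width at most $R\sqrt{\dim V}$. By the Sudakov–Fernique inequality, the squared Gaussian width of $\mathcal T$ is at most $e^{CR^2}/\epsilon$. Sudakov's minoration (Vershynin, 2018, Ch. 7) then provides a $\sqrt\epsilon$-net inside $\mathcal T$ with log-cardinality at most $e^{CR^2}/\epsilon^2$.

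Let $\mathcal F$ be the corresponding set of conditional densities. By Lemma 3 and (15),
$$\mathbb E\min_{f'\in\mathcal F}L(f',f)\le e^{CR^2}\big(\epsilon+\sqrt{d/N}\big).$$
Choose $f'\in\mathcal F$ to minimize the average of $|f'(\cdot|X)|^2-2f'(Z|X)$ over the reserved pairs. This is the validation criterion of Izbicki and Lee (2016).

By Assumption 2, $f$ and all members of $\mathcal F$ are bounded by $C$. The excess criterion of $f'$ over $f$ is thus bounded, with mean $L(f',f)$ and variance at most $CL(f',f)$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-t}$, every empirical excess is within
$$\tfrac12L(f',f)+C\big(t+\log(2\#\mathcal F)\big)/n$$
of its mean. The selected density therefore has risk at most $3\,\mathbb E\min_{\mathcal F}L(f',f)+e^{CR^2}/(n\epsilon^2)$. Since $1/(n\epsilon^2)=\epsilon$, the claim follows. ∎

### A.4 Lower bounds

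**Reduction to the three scenarios.** Let $D_0$ be a large absolute integer. If $J_*<4D_0$, then $n$ is bounded. Le Cam's two-point bound for $U=0$ and $g_0=1\pm c_0\phi_2$ then gives risk at least $c$. Otherwise put
$$D=\max\Big\{D_0,\ \Big\lfloor\tfrac14\min\{J_*,\sqrt{N/d}\}\Big\rfloor\Big\}.$$
Then $4D\le d$ and $1/D\ge c\mathcal R$. Also $8D\ge\min\{J_*,\sqrt{N/d}\}$, so one of the following holds:
$$\text{(a) }n\le(8D)^2;\qquad\text{(b) }N\le(8D)^2d;\qquad\text{(c) }n\le(8D)^3\text{ and }N\le(8D)^4.$$
We use the scenario of Section 4 with the same letter, with a small absolute radius $r\le1$, and show that the risk is at least $c/D$.

**Linearization.** Put $m=\mathbb E[s(U)e_U]$, so that $f=1+c_0\phi_2\,m/\ell$. Norms below are in $L^q(\gamma)$. For a signed measure $\nu$, the $k$th Hermite component of $\int e_u\,d\nu$ has squared norm $|\int u^{\otimes k}d\nu|^2/k!$.

In every scenario, $\mathbb EU=0$, $\mathbb Es(U)=0$ and $\|\mathbb EUU^\top\|\le r^2/D$. By Lemma 1, both $|\mathbb EU^{\otimes k}|^2$ and $|\mathbb Es(U)U^{\otimes k}|^2$ are at most $r^{2k}/D$ for $k\ge1$. Hypercontractivity and (8) give
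$$\|m\|_4^2+\|\ell-1\|_4^2\le\frac{Cr^2}D,\qquad \ell\ge e^{-1/2},\qquad\text{and hence}\quad\|m/\ell-m\|_2\le\frac{Cr^2}D.\tag{16}$$

**Separation.** In (a), take $e^{cD}$ unit vectors $\theta$ at mutual distance at least one. We have $\mathbb E[s(U)U]=\kappa\theta$ with $\kappa\ge r\sqrt{2/(\pi D)}$.

In (b) and (c), $\mathbb E[s(U)UU^\top]=r^2(\Pi_+-\Pi_-)/(2D)$, where $\Pi_\pm$ projects onto $E_\pm$. For $d'\ge2D$, there are $e^{cD(d'-D)}$ subspaces of $\mathbb R^{d'}$ of dimension $D$ whose projections are at mutual Frobenius distance at least $c\sqrt D$ (Szarek, 1982; Pajor, 1998). This gives $e^{cDd}$ hypotheses in (b) and $e^{cD^2}$ in (c).

In all cases, the first or second Hermite component shows that $\|m-m'\|_2\ge cr^2/\sqrt D$ for distinct hypotheses. By (16), if $D_0$ is large, the conditional densities are at distance at least $cr^2/\sqrt D$ in $L^2(dz\,d\gamma)$. The loss is at least $e^{-1/2}$ times the squared distance in this space.

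**Information.** We bound Kullback–Leibler divergences by $\chi^2$ divergences. Relative to $dz\,d\gamma$, a labeled pair has divergence at most $\|\ell-1\|_2^2+c_0^2\|m\|_2^2\le Cr^2/D$.

An unlabeled point has the same law under all hypotheses in (a). In (b), it has divergence at most $Cr^2/D$ from $\gamma$. In (c), the moments of $U$ up to order three agree across hypotheses. For $k\ge4$ and an independent copy $U'$,
$$|\mathbb EU^{\otimes k}|^2=\mathbb E\langle U,U'\rangle^k\le3r^{2k}/D^2.$$
Its divergence from one fixed hypothesis is therefore at most $e^{1/2}\|\ell-\ell'\|_2^2\le Cr^2/D^2$.

The total divergence from a common product law is thus at most $Cr^2D$, $Cr^2Dd$ and $Cr^2D^2$ in the three cases. For small $r$, each is at most a quarter of the logarithm of the number of hypotheses. Fano's inequality gives risk at least $c/D$. This completes the proof of Theorem 1. ∎

**Large radius.** Suppose $d,R^2\ge C\log n$. Let $U$ be uniform on $2n$ points of the ball at mutual distance at least $R$, and give them independent random signs in (7). The point nearest to $X$ equals $U$ except with probability $2ne^{-R^2/8}$. Hence $\mathbb E\big((m/\ell)(X)-s(U)\big)^2\le8ne^{-R^2/8}$.

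A new $U$ is absent from the labeled sample with probability at least $1/2$. Every predictor of $s(U)$ therefore has mean squared error at least $1/2$. The triangle inequality gives risk at least $c$.

**Proof of Corollary 1.** Attach independent uniform labels, so that $n=N$. Lemma 3 and (9) bound $\mathbb E\int(\widehat\ell-\ell)^2\ell^{-1}d\gamma$ by $e^{CR^2}\sqrt{d/N}$. The integrand dominates $(\widehat\ell_+^{\,1/2}-\ell^{1/2})^2$, and normalizing $\widehat\ell_+$ at most doubles the Hellinger distance.

For the lower bound, bounded $N$ is handled by two point masses. Otherwise case (b) applies, and the second Hermite component gives $\|\ell-\ell'\|_2\ge cr^2/\sqrt D$. Since $|\sqrt\ell-1-(\ell-1)/2|\le(\ell-1)^2/2$, (16) gives the same order of separation in Hellinger distance. Fano's inequality applies as before. ∎

### A.5 Proof of Theorem 3

Constants may now depend on $\delta$. Let $w=D^{-1-\delta}$, $b=\lceil10/\delta\rceil$ and $r=(2b)^{-1/2}$. Let $t$ be zero with probability $1-w$ and uniform on $[-r,r]$ otherwise, and put $a=\mathbb Et^2\le w$.

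Let $q(t)$ be the fourth Legendre polynomial at $t/r$ if $t\ne0$, and let $q(0)=0$. Then $|q|\le1$ and $\mathbb E[q(t)t^j]=0$ for $j\le3$. Let $y\in\{-1,1\}$ satisfy $\mathbb E[y\mid t]=q(t)$.

One observes $2N$ independent copies of $(y,\xi)$, where $\xi\in\mathbb R^{D+1}$.

- Under $H_0$, $y$ is a fair sign independent of $\xi\sim\mathcal N(0,(1+a)I)$.
- Under $H_1$, a uniform unit vector $\theta$ is drawn once. Then $\langle\theta,\xi\rangle$ is $t$ plus an independent standard normal. The component of $\xi$ orthogonal to $\theta$ is independent of these and has its null law.

This is a labeled version of the hidden-direction problem of Diakonikolas, Kane and Stewart (2017). Part (a) is the standard calculation for such problems.

**Part (a).** Let $1+\Delta_\theta$ be the likelihood ratio of one observation. Consider the law of $(y,\langle\theta,\xi\rangle)$ relative to a fair sign and an independent standard normal. Under both hypotheses its density is $1+O(w)$ in $L^2$, and the null density is at least $e^{-a/2}$. Hence $\mathbb E_0\Delta_\theta^2\le Cw^2$.

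The moments of $\langle\theta,\xi\rangle$ up to order three, with or without the factor $y$, agree under the two hypotheses. The Hermite expansion of $\Delta_\theta$ therefore starts at degree four, and Mehler's formula gives
$$|\mathbb E_0\Delta_\theta\Delta_{\theta'}|\le Cw^2\langle\theta,\theta'\rangle^4.$$
For independent uniform $\theta,\theta'$, we have $\mathbb E\langle\theta,\theta'\rangle^{4j}\le(4j/D)^{2j}$. The Hoeffding components of the full likelihood ratio of orders $1,\dots,\lfloor D^\delta\rfloor$ thus have total squared norm at most
$$\sum_{1\le j\le D^\delta}\binom{2N}j(Cw^2)^j\Big(\frac{4j}D\Big)^{2j}\le\sum_{j\ge1}(C'D^{-\delta})^j=o(1).$$
Cauchy–Schwarz proves (a).

**Part (b): simulating the model.** Write $t_1=t$. To each $\xi$, append $D-1$ simulated coordinates $t_k+\mathcal N(0,1)$, with independent copies $t_2,\dots,t_D$ of $t$. Append also $d-2D$ standard normals, and apply one common uniformly random rotation of $\mathbb R^d$. Under $H_1$ the result is $X=U+W$, with
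$$U=\sum_{k=1}^Dt_k\theta_k+\sqrt a\,\Gamma.$$
The $\theta_k$ are orthonormal and exchangeable, and $\Gamma$ is standard Gaussian on a $D$-dimensional subspace orthogonal to them.

Let $c_1=c_0/(b+1)$. If at most $b$ of $t_2,\dots,t_D$ are nonzero, draw $Z$ from the density
$$1+c_1\phi_2(z)\Big(y+\sum_{k\ge2}q(t_k)\Big).$$
Otherwise draw $Z$ uniformly.

Let $\mathcal G$ be the event that at most $b$ of $t_1,\dots,t_D$ are nonzero and $a|\Gamma|^2\le1/2$. For large $D$,
$$\mathbb P(\mathcal G^c)\le(Dw)^b+e^{-D}\le2D^{-10}.$$
On $\mathcal G$ we have $|U|\le1$, and $Z$ given $U$ has density $1+c_1S\phi_2$, where $S=\sum_kq(t_k)$. Given the directions, the law conditioned on $\mathcal G$ therefore belongs to $\mathcal P$. With probability tending to one, $\mathcal G$ holds for each of the first $N$ observations. We condition on this event.

**Part (b): accuracy.** Apply the estimator to those $N$ observations. Let $\widehat F(x)$ be $c_1^{-1}\int\widehat f(z|x)\phi_2(z)\,dz$, clipped to $[-b,b]$. It estimates $F'=\mathbb E[S\mid X,\mathcal G]$ with risk $O(D^{-1-4\delta})$ under the conditioned law. Under the unconditioned law,
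$$F=\mathbb E[S\mid X]=\sum_kF_k,\qquad F_k=\mathbb E\big[q(t_k)\mid\langle\theta_k,X\rangle\big].$$
The $F_k$ are centered and independent, with common variance $v\ge(\mathbb E|F_1|)^2\ge cw^2$.

All of $S,F,F',\widehat F$ are bounded by $D$, so conditioning on $\mathcal G$ changes their mean squared differences by $O(D^{-8})$. Each of $F,F'$ minimizes the mean squared distance to $S$ under its own law. Their mean squared difference is therefore $O(D^{-8})$, and
$$\mathbb E\|\widehat F-F\|_{L^2(P)}^2=O(D^{-1-4\delta})=o(Dv).$$
The joint law of $\widehat F$ and the $\theta_k$ is invariant under permutations of the $\theta_k$. By Bessel's inequality,
$$\mathbb E\langle\widehat F-F,F_1\rangle_P^2\le\frac vD\,\mathbb E\|\widehat F-F\|_{L^2(P)}^2=o(v^2).$$
For a fresh observation, $\mathbb E[y\mid X]=F_1$. Given $\widehat F$ and the directions, $y\widehat F(X)$ thus has mean $v(1+o_P(1))$ and second moment $O_P(Dv)$.

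**Part (b): the test.** From the remaining $N$ observations, compute
$$\Lambda=\sum_jy_j\widehat F(X_j)\Big/\Big(\sum_j\widehat F(X_j)^2\Big)^{1/2},$$
with $0/0=0$, and reject $H_0$ if $\Lambda>\log D$.

Under $H_0$, these $y_j$ are fair signs independent of $\widehat F$ and the $X_j$, so $\mathbb E_0\Lambda^2\le1$. Under $H_1$, the numerator is $Nv(1+o_P(1))+O_P(\sqrt{NDv})$ and the denominator is $O_P(\sqrt{NDv})$. Since $\sqrt{Nv/D}\ge cD^{1/2-\delta}$, both error probabilities tend to zero. ∎
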